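# Learning Gaussian mixtures from data missing at random without complete records

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a high-dimensional Gaussian mixture can be learned from data missing at random, even if the mechanism is unknown and no record is complete. Consider mixtures of $k$ Gaussians whose correlation matrices have condition number at most $\kappa$, with arbitrary weights, means and variances. Suppose that within each component every attribute is absent with probability at most $(2k\kappa)^{-C}$. Then the total variation distance to any other such mixture is at most a dimension-free multiple of the distance between the distributions of incomplete records. For fixed $k$, a diagonal mixture in $\mathbb R^D$ can therefore be learned to error $\varepsilon$ from $\widetilde O(D/\varepsilon^2)$ records, as with complete data. The result is statistical, and our estimator is not computationally efficient. A missing rate polynomially small in $k$ is necessary: at rate $O(\log^2k/k^2)$, reaching an accuracy that depends only on $k$ may require $\exp(\Omega(D^{1/7}))$ records. An exponential dependence of the multiple on $k$ is also unavoidable.

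## 1 Introduction

Gaussian mixture models (GMMs) are a standard tool for data with absent attributes. Śmieja et al. [1] place a diagonal GMM in front of a neural network and average each first-layer neuron over the conditional density of the missing values. They emphasize that training needs no complete data, and they prove that the averaged neurons determine the density supplied to them. This leaves open an earlier question: can that density be recovered from a reasonable number of incomplete records?

In this paper we answer the question for data missing at random (MAR). The difficulty is that the missing pattern may depend on the observed values in an arbitrary way. Low-dimensional marginals are then biased, and each pattern may appear only once. The mechanism can also select, among exponentially many patterns, one on which two different mixtures have almost equal likelihood.

Our main result shows that such concealment is impossible when the missing rate in each component is below an inverse polynomial in the number of components and the condition number of their correlation matrices (Section 3). The admissible rate depends neither on the dimension nor on the accuracy, so in high dimension every record may lack a fixed fraction of its attributes. We assume no separation of components and no bounds on weights, means or variances. The proof shows that a linear combination of Gaussians, however strongly it cancels, typically keeps its size when the missing attributes are integrated out (Section 4). Counterexamples show that the critical missing rate for diagonal mixtures is $k^{-\Theta(1)}$ (Section 5).

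## 2 Related work

The MAR condition is due to Rubin [2], and GMMs have long been fitted under it by EM [3]. It includes mechanisms that cannot be realized by inspecting attributes one at a time [4]. Nonparametric estimation under general MAR was recently studied in [5, 6]. The usual passage from the observed distribution to the complete one relies on a positive probability of complete records, which we do not assume.

When erasures are independent of the data, guarantees are known for population recovery [7, 8] and for clustering Gaussian mixtures [9]. For value-dependent missingness, the paper [10] learns a single Gaussian under two known censoring rules. If a small fraction of records is masked in an arbitrary non-MAR way, accurate estimation of even a Gaussian mean needs exponentially many samples [11]. We know of no earlier dimension-free guarantee for mixtures under general MAR without complete records.

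With complete data, diagonal GMMs have sample complexity $\widetilde\Theta(kD/\varepsilon^2)$ [12]. We borrow from that work the idea of building a finite set of candidates from the sample. Differential operators that annihilate mixture components are used in [13].

Our proof adapts several other ideas. Kane [14] used random circles to compare a Gaussian polynomial with its gradient, and local concentration of polynomials was developed in [15, 16]. Wronskians were used to count zeros in [17], and our one-dimensional estimates are in the spirit of the Turán–Nazarov inequality [18]. Proposition 4.4 uses a determinant maximization similar to Forster's transform [19].

## 3 Density model for missing data

**Missing data mechanism.** A mechanism $\pi$ hides the set of attributes $J\subset\{1,\dots,D\}$ of a point $X\in\mathbb R^D$ with probability $\pi_J(X)$. It is *MAR* if $\pi_J(X)$ depends only on $X_{J'}$, where $J'$ is the complement of $J$. We observe the record $S=(J,X_{J'})$. If $X$ has density $P$, the record has density
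$$P^\pi(S)=\pi_J(X_{J'})\,P(X_{J'}).$$
Given $S$, the missing values follow the ordinary conditional density $P_S=P(\cdot\mid X_{J'})$.

**Mixtures.** Let $\mathcal G_{k,\kappa}$ be the set of mixtures of at most $k$ nondegenerate Gaussians whose correlation matrices have condition number at most $\kappa$. The precision matrix $\Theta$ of such a Gaussian satisfies
$$\Delta\preceq\Theta\preceq\kappa\Delta\quad\text{for some positive diagonal }\Delta. \tag{1}$$
The class $\mathcal G_{k,1}$ consists of all diagonal mixtures, which is the model of [1].

The *missing rate* of $\pi$ on a mixture $P$ is the maximum of $\Pr_{X\sim g}(j\in J)$ over attributes $j$ and components $g$ of $P$. It is measured within components because an attribute could otherwise be absent from an entire small cluster.

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences.

**Theorem 3.1.** *There is a constant $C$ with the following property. Let $P,Q\in\mathcal G_{k,\kappa}$, and let $\pi$ be a MAR mechanism whose missing rate on $P$ is at most $(2k\kappa)^{-C}$. Then, in every dimension,*
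$$\mathrm{TV}(P,Q)\le K\cdot\mathrm{TV}(P^\pi,Q^\pi),\qquad K=\exp\big((2k+\log\kappa)^C\big).$$

Nothing is assumed about the missing rate on $Q$. The proof is in Section 4. We first give two consequences.

**Learning the density.** Put $d=D$ if $\kappa=1$, and $d=D^2$ otherwise.

**Corollary 3.1.** *Let $P$ and $\pi$ be as in Theorem 3.1 and let $0<\varepsilon<1$. There is an estimator that knows only $k,\kappa,\varepsilon$, uses*
$$\exp\big((2k+\log\kappa)^C\big)\,\frac{d\log^2(2D/\varepsilon)}{\varepsilon^2}$$
*independent records, and with probability at least $0.9$ returns $Q\in\mathcal G_{k,\kappa}$ with $\mathrm{TV}(P,Q)\le\varepsilon$.*

*Proof.* Fix $N$ and draw a first batch of $CkN\log(2kD)$ records. Consider a component of weight at least $1/(200kN)$ and an attribute with mean $m$ and standard deviation $\sigma$ in it. A record from this component shows a value in $[m-2\sigma,m-\sigma]$ with probability at least $0.1$, and likewise for $[m+\sigma,m+2\sigma]$. With probability $0.99$, the batch contains such values $y<y'$ for all these components and attributes. Then $m\in[y,y']$ and $\sigma/(y'-y)\in[1/4,1/2]$.

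Form candidates by trying all pairs of observed values for each component and attribute, with grids of relative mesh $(2kD\kappa N)^{-C}$ in these ranges. Use nets of the same mesh for the weights and the admissible correlation matrices, whose eigenvalues are at least $1/\kappa$. This gives $\mathcal N\subset\mathcal G_{k,\kappa}$ with $\log|\mathcal N|\le Ckd\log(2kD\kappa N)$. Discarding the lighter components and applying Pinsker's inequality to the others, we find $P_0\in\mathcal N$ with $\mathrm{TV}(P,P_0)\le1/(100N)$.

Let $Q\in\mathcal N$ maximize the likelihood of $N$ fresh records. The factors $\pi_J$ cancel in likelihood comparisons, so $\pi$ is not needed. At a cost of $0.01$ in probability we may assume that these records come from $P_0^\pi$. By Markov's inequality for the square root of the likelihood ratio, a candidate $Q'$ matches or beats $P_0$ with probability at most $\exp(-N\,\mathrm{TV}(Q'^\pi,P_0^\pi)^2/2)$. Hence, with probability at least $0.97$,
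$$\mathrm{TV}(P^\pi,Q^\pi)\le\sqrt{2\log(100|\mathcal N|)/N}+1/(100N).$$
Choose $N$ so that this is at most $\varepsilon/K$ and apply Theorem 3.1. ∎

**Generalized neurons.** The generalized response [1] of a neuron $\phi$ to a record $S$ is $\phi(P_S)=\int\phi\,dP_S$. The estimate above recovers all bounded responses at once, even if the mechanism changes at test time.

**Corollary 3.2.** *If $\mathrm{TV}(P,Q)\le\varepsilon$, then for every MAR mechanism $\pi'$, with any missing rate,*
$$\mathbb E_{S\sim P^{\pi'}}\sup_{|\phi|\le1}|\phi(P_S)-\phi(Q_S)|\le4\varepsilon.$$

*Proof.* Write $p=P^{\pi'}$ and $q=Q^{\pi'}$, and integrate $p|P_S-Q_S|\le|pP_S-qQ_S|+|p-q|Q_S$. Each term on the right contributes at most $2\varepsilon$. ∎

## 4 Theoretical analysis

We split $P-Q$ into clusters of nearly equal components and examine records generated by one component of a dominant cluster. The other clusters cannot cancel it. The sum of the nearby clusters survives the removal of attributes, and the distant clusters are negligible.

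**Gaussian sums.** Let $x\sim N(0,I)$. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm and $\|\cdot\|_p$ for Gaussian $L^p$ norms. For a real quadratic $q(x)=q(0)+u^Tx+\frac12x^THx$, put
$$\|q\|^2=\mathbb E|\nabla q(x)|^2=|u|^2+|H|^2.$$
A *Gaussian sum* is a function $F=\sum_ia_ie^{q_i}$ with at most $n$ terms, where $n\ge2$ and the $q_i$ are quadratics. For a set of indices $A$, we denote the corresponding partial sum by $F_A$.

Besides the Gaussian Poincaré and log-Sobolev inequalities, we use the following facts.

- *Hypercontractivity* [20]. A vector-valued polynomial $p$ of degree at most 2 satisfies $\|p\|_s\le s\|p\|_2$ for $s\ge1$. The operator $T_tG(x)=\mathbb E_zG(tx+\sqrt{1-t^2}z)$, with $z\sim N(0,I)$, is a contraction from $L^2$ to $L^8$ if $t^2\le1/7$.
- *Anti-concentration* [21]. A nonzero real polynomial $p$ of degree at most 2 satisfies $\Pr(|p|\le t\|p\|_2)\le C\sqrt t$.

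The next three propositions do not involve missing data. They are proved in Appendix B.

**Proposition 4.1.** *There is $c_0\in(0,1)$ such that if all $\|q_i\|\le c_0$, then $\|F\|_2\le e^{n^C}\|F\|_1$, and $|F(x)|\ge e^{-n^C}\|F\|_1$ with probability at least $0.9$.*

**Proposition 4.2.** *Let $L\ge2$, $0<\gamma\le1$, and let all $\|q_i\|\le L$. Suppose that $\|q_i\|\le1$ for $i\in A$, and $\|q_i-q_l\|\ge\gamma$ for $i\in A$, $l\notin A$. Then with probability at least $0.9$,*
$$|F_A(x)|\le\exp\big((n/\gamma+\log L)^C\big)\,|F(x)|.$$

**Proposition 4.3.** *Let $L\ge2$, $0<\delta<1/2$, and let all $\|q_i\|\le L$. The coefficients $a_i$ may be vectors in a Euclidean space. Put $\lambda=(nL/\delta)^C$. With probability at least $1-\delta$ we have $|\nabla F(x)|\le\lambda|F(x)|$ and*
$$|F(x+w)-F(x)|\le\big(e^{\lambda(|w|+|w|^2)}-1\big)|F(x)|\quad\text{for all }w\in\mathbb R^D.$$

Redrawing the missing attributes moves a point by a distance that grows with $D$, so Proposition 4.3 alone is not enough. We will apply it in a few directions only. The next result controls all the others.

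**Proposition 4.4.** *Let $G(x)$ be the matrix with columns $\nabla q_1(x),\dots,\nabla q_n(x)$. There is an orthogonal projection $\Pi$ of rank at most $1600n^3$ such that, with probability at least $0.99$,*
$$G(x)^TG(x)\succeq\tfrac12E,\qquad\text{where }E=\mathbb E[G^T(I-\Pi)G].$$

*Proof.* Put $\alpha=1/(1600n^2)$ and fix $\zeta>0$. For $0\prec B\preceq I$ let $E_B=\zeta I+\mathbb E[G^TBG]$. The function $\alpha\log\det B-\log\det E_B$ tends to $-\infty$ as $B$ degenerates, so it has a maximizer $B$. Its gradient there is
$$Z=\alpha B^{-1}-\mathbb E[GE_B^{-1}G^T].$$
The feasible directions $-vv^T$ give $Z\succeq0$, and the direction $I-B$ gives $\operatorname{tr}Z(I-B)\le0$. Hence $Z(I-B)=0$.

Let $\Pi$ project onto the range of $I-B$, and put $\widetilde G=B^{1/2}GE_B^{-1/2}$. The matrix $\mathbb E[\widetilde G\widetilde G^T]=\alpha I-B^{1/2}ZB^{1/2}$ has trace at most $n$. It is at most $\alpha I$ and acts as $\alpha I$ on the range of $\Pi$. Thus $\operatorname{rank}\Pi\le n/\alpha$.

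Each column $u_i+H_ix$ of $\widetilde G$ has second moment at most 1 and satisfies $H_iH_i^T\preceq\alpha I$. By the Poincaré inequality, each entry of $\widetilde G^T\widetilde G$ has variance at most $4\alpha$. With probability at least $1-16n^2\alpha=0.99$, this matrix is within $1/2$ of its mean. Since $I-\Pi\preceq B\preceq I$, we then have
$$\zeta I+G^TG\succeq\zeta I+G^TBG\succeq\tfrac12E_B\succeq\tfrac12E.$$
Let $\zeta\to0$ along a sequence for which $\Pi$ converges. With probability at least $0.99$ the last inequality holds infinitely often, and hence in the limit. ∎

**Averaging over missing attributes.** Fix a Gaussian $\nu$ satisfying (1), and a MAR mechanism with missing rate at most $\eta$ on $\nu$. All probabilities now refer to $X\sim\nu$ and its record $S$. After shifting and rescaling the attributes, $\nu$ has mean zero and precision $I\preceq\Theta_0\preceq\kappa I$. Put
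$$x=\Theta_0^{1/2}X,\qquad\widehat F=\mathbb E[F(x)\mid S],\qquad\rho=\kappa\sqrt{3\eta}.$$
By MAR, a signed density $f=F\nu$ has observed version $f^\pi=\widehat F\,\nu^\pi$.

Let $U$ be the orthogonal projection onto $\Theta_0^{1/2}\operatorname{span}(e_j:j\in J)$. Given $S$, the vector $(I-U)x$ is fixed and $Ux$ is standard Gaussian on the range of $U$. If $\xi$ is any affine function of $x$ with values in $\mathbb R^D$, then
$$\mathbb E|U\xi|^2\le\mathbb E\sum_{j\in J}(\Theta_0^{1/2}\xi)_j^2\le\rho\,\mathbb E|\xi|^2. \tag{2}$$
The first inequality holds because $(\Theta_0)_{JJ}\succeq I$. The second follows from Cauchy–Schwarz for each $j$, since a Gaussian variable $Y$ has $\mathbb EY^4\le3(\mathbb EY^2)^2$.

**Proposition 4.5.** *Let $F$ be an integrable Gaussian sum with all $\|q_i\|\le L$, where $L\ge2$. If $\rho\le(nL)^{-C}$, then $|\widehat F|\ge|F(x)|/2$ with probability at least $0.9$.*

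*Proof.* Take $\Pi$ and $E$ from Proposition 4.4. Let $v_i$ be the rows of $E^{1/2}$, so that $\langle v_i,v_l\rangle=E_{il}$ and $|v_i|\le L$. Define the tensor-valued Gaussian sums
$$F^{(r)}(x)=\sum_ia_ie^{q_i(x)}v_i^{\otimes r},\qquad F^{(0)}=F.$$
If $\Gamma$ is the Gram matrix of the terms of $F^{(r)}(x)$, then $|F^{(r+1)}|^2=\operatorname{tr}(\Gamma E)$ and $|\nabla F^{(r)}|^2=\operatorname{tr}(\Gamma G^TG)$. So $|F^{(r+1)}|\le\sqrt2\,|\nabla F^{(r)}|$ on the event of Proposition 4.4.

Apply Proposition 4.3 with $\delta=1/(100n)$ to $F^{(0)},\dots,F^{(n-1)}$, and write $\omega=|w|+|w|^2$. For some $\lambda=(nL)^C\ge2nL$, with probability at least $0.98$, all $w$ and all $r<n$ satisfy
$$|F(x+w)-F(x)|\le(e^{\lambda\omega}-1)|F(x)|,\qquad|F^{(r)}(x+w)|\le e^{\lambda\omega}\lambda^r|F(x)|.$$

For $y\in\mathbb R^n$ put $\psi_r=\sum_ia_ie^{q_i(x+w)}\langle v_i,y\rangle^r$. Then $|\psi_r|\le e^{\lambda\omega}(\lambda|y|)^r|F(x)|$ for $r<n$. The sequence $\psi_r$ satisfies the linear recurrence with characteristic roots $\langle v_i,y\rangle$. Since $\sum_{s\ge1}\binom ns(L/\lambda)^s\le1$, the bound extends to all $r$ by induction. Summing $\psi_r/r!$ gives, for all $w$ and $y$,
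$$\Big|\sum_ia_ie^{q_i(x+w)+\langle v_i,y\rangle}-F(x)\Big|\le\big(e^{\lambda(\omega+|y|)}-1\big)|F(x)|. \tag{3}$$

Let $x'$ be an independent copy of $x$ given $S$. We now write $F(x')$ in the form appearing in (3). Put $q_i^\perp(x)=q_i(x)-q_i(\Pi x)$. For symmetric $H$ we have $|H-\Pi H\Pi|^2\le2|(I-\Pi)H|^2$, so
$$\Big\|\sum_ib_iq_i^\perp\Big\|^2\le2\,b^TEb\quad\text{for all }b\in\mathbb R^n.$$
Also $q_i^\perp(0)=0$. Applying the pseudoinverse of $E^{1/2}$ to $(q_i^\perp)_i$ therefore gives a quadratic map $p$ with $q_i^\perp=\langle v_i,p\rangle$ and $\mathbb E|\nabla p|^2\le2n$. Set
$$w=\Pi(x'-x),\qquad y=p(x')-p(x+w).$$
As $\Pi x'=\Pi(x+w)$, we get $q_i(x')=q_i(x+w)+\langle v_i,y\rangle$, as required.

It remains to show that $Z=|w|+|w|^2+|y|$ is small. Let $m=\operatorname{rank}\Pi$. Given $S$, the vector $w$ is centered Gaussian with second moment $2\operatorname{tr}(\Pi U)\le2m$. By (2), $\mathbb E|w|^2\le2\rho m$ and $\mathbb E|w|^4\le12\rho m^2$. The conditional Poincaré inequality and (2) give $\mathbb E|p(x')-p(x)|^2\le4n\rho$. Moreover,
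$$|p(x+w)-p(x)|\le|\nabla p(x)|\,|w|+\sqrt n\,|w|^2,\qquad\mathbb E|\nabla p|^4\le12n^2.$$
Together these estimates give $\mathbb EZ^2\le n^C\sqrt\rho$.

Given $S$, each term of $Z$ is the norm of a polynomial of degree at most 2 in Gaussian variables. With $\sigma^2=\mathbb E[Z^2\mid S]$, hypercontractivity yields
$$\mathbb E[e^{\lambda Z}-1\mid S]\le\sum_{s\ge1}(C\lambda\sigma)^s.$$
By the assumption on $\rho$, this is at most $1/200$ with probability $0.99$. So $\mathbb E[e^{\lambda Z}-1\mid x,J]\le1/2$ with probability $0.98$. Since $\widehat F=\mathbb E[F(x')\mid x,J]$, averaging (3) over $x'$ gives $|\widehat F-F(x)|\le|F(x)|/2$ with probability at least $0.96$. ∎

**Proposition 4.6.** *Let $g=e^q\nu$ be a Gaussian satisfying (1). Let $0<\delta<1/2$ and let $T\ge(\kappa/\delta)^C$ be an integer. If $\|q\|\ge T^2$ and $\rho\le T^{-3}$, then $\widehat{e^q}\le e^{-\sqrt T}$ with probability at least $1-\delta$.*

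*Proof.* In the coordinates $X$, let $g$ have mean $\mu$ and precision $\Theta$, with $\Delta=\operatorname{diag}(\Delta_j)$ as in (1). Note that $\eta\le T^{-6}$. By Markov's inequality, it suffices to find a set of records with $\nu^\pi$-probability at least $1-\delta/2$ and $g^\pi$-probability at most $\delta e^{-\sqrt T}/2$. We do so in the first two cases.

*Case 1: some $\Delta_j>T$.* Take the records with $j\notin J$ and $|X_j-\mu_j|\ge T^{-1/8}$. The two probabilities are at least $1-\eta-\sqrt\kappa\,T^{-1/8}$ and at most $2\exp(-T^{3/4}/2)$.

*Case 2: at least $T$ attributes have $\Delta_j<1/T$.* Fix $T$ of them. Take the records in which all of these are observed and lie in $[-T^{1/4},T^{1/4}]$. The first probability is at least $1-T\eta-2Te^{-\sqrt T/2}$. The marginal precision of these attributes under $g$ is at most $(\kappa/T)I$, so the second probability is at most $(2\sqrt\kappa\,T^{-1/4})^T$.

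*Case 3: neither holds.* We use the identity
$$\log\widehat{e^q}=\mathbb E[q\mid S]+\mathrm{KL}(\nu_S\,\|\,g_S).$$
With probability at least $1-T\eta$, no attribute with $\Delta_j<1/T$ is missing, and then $\Theta_{JJ}\succeq I/T$. By the log-Sobolev inequality for $g_S$, the last term is then at most $\frac T2\mathbb E[\sum_{j\in J}(\partial q/\partial X_j)^2\mid S]$. By (2), this bound has mean at most $T\rho\|q\|^2/2$.

In the coordinates $x$, let $g$ have mean $\tilde\mu$ and precision $B$. The eigenvalues $b_j$ of $B$ are at most $\kappa T$, and $\|q\|^2=|B\tilde\mu|^2+|I-B|^2$. Hence
$$-\mathbb Eq=\tfrac12\tilde\mu^TB\tilde\mu+\tfrac12\sum_j(b_j-1-\log b_j)\ge\frac{\|q\|^2}{4\kappa T}.$$
Finally, $\mathbb E[q\mid S]$ has standard deviation at most $\|q\|$. So with probability at least $1-\delta$,
$$\log\widehat{e^q}\le-\frac{\|q\|^2}{4\kappa T}+\frac3\delta\Big(\|q\|+\frac{T\rho\|q\|^2}2\Big)\le-\frac{T^3}{8\kappa}\le-\sqrt T.\qquad∎$$

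**Proof of Theorem 3.1.** Put $n=2k$ and write $f=P-Q=\sum_ia_ig_i$, listing the components of both mixtures.

*Clusters.* For Gaussians $g,g'$, compute $\|\log(g'/g)\|$ in coordinates where $g$ is standard and $g'=N(\mu,\operatorname{diag}(b_j)^{-1})$. Its square is $\sum_j(b_j^2\mu_j^2+(b_j-1)^2)$, while
$$\int\sqrt{gg'}=\prod_j\Big(\frac{2\sqrt{b_j}}{1+b_j}\Big)^{1/2}\exp\Big(-\frac{b_j\mu_j^2}{4(1+b_j)}\Big).$$
So the Hellinger distance is within constant factors of $\min(1,\|\log(g'/g)\|)$.

Join two indices if their components are within Hellinger distance $c_1/n$, and call the connected components of this graph *clusters*. For a small constant $c_1$, Proposition 4.1 applies to $f_A/g$ for every cluster $A$ and every member $g$ of it.

Among the clusters containing a component of $P$, choose $A_0$ with the largest $M=\int|f_{A_0}|$. The remaining clusters have only negative coefficients, and $\int f=0$. Their total mass is therefore at most $nM$, and
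$$\sum_A\int|f_A|\le2nM. \tag{4}$$

Let $\nu$ be a component of $P$ in $A_0$. Put $q_i=\log(g_i/\nu)$ and $F=f/\nu$. For $i\in A_0$, the mean and covariance of $g_i$ in the coordinates $x$ are close to $0$ and $I$. The norm of a quadratic relative to $g_i$ is thus at most $C$ times its norm relative to $\nu$. It follows that $\|q_i-q_l\|\ge c/n$ for $i\in A_0$ and $l\notin A_0$.

*Nearby clusters.* Let $T=\lceil(n\kappa)^{C_2}\rceil$, with $C_2$ chosen below, and let $L=T^2$. Once $C_2$ is fixed, a large enough constant in the theorem ensures the conditions on $\rho$ in Propositions 4.5 and 4.6. Let $B\supset A_0$ be the union of the clusters all of whose members satisfy $\|q_i\|\le L$. Apply Proposition 4.1 to $F_{A_0}$, and Propositions 4.2 and 4.5 to $F_B$. With probability at least $0.7$,
$$|\widehat{F_B}|\ge\exp\big(-(n+\log T)^C\big)M. \tag{5}$$

*Distant clusters.* Every other cluster $A$ has a member $g=e^q\nu$ with $\|q\|>T^2$. By Cauchy–Schwarz,
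$$\big(\widehat{F_A}\big)^2\le\widehat{e^q}\cdot\mathbb E[F_A^2e^{-q}\mid S].$$
The last factor has mean $\int f_A^2/g\le e^{n^C}M^2$, by Proposition 4.1 and (4). Apply Markov's inequality and Proposition 4.6, each with $\delta=1/(20n)$. With probability at least $0.9$,
$$\sum_{A\not\subset B}|\widehat{F_A}|\le\exp\big(n^C-\sqrt T/2\big)M. \tag{6}$$

The constants in (5) and (6) do not depend on $C_2$. Choose $C_2$ so that the bound (6) is at most half of the bound (5). Then
$$2\,\mathrm{TV}(P^\pi,Q^\pi)=\mathbb E|\widehat F|\ge0.3\exp\big(-(n+\log T)^C\big)M.$$
By (4), $\mathrm{TV}(P,Q)\le nM$, which completes the proof. ∎

## 5 Counterexamples

Both results of this section use the same mixtures. Take a unit vector $b$, numbers $0<\delta\le1/k$ and $0<t\le1$, and a nonzero polynomial $p$ of degree less than $k$. Define
$$h(s)=Z_0^{-1}\,p\Big(\frac{e^{\delta s}-1}\delta\Big)=\sum_{i=0}^{k-1}a_ie^{i\delta s-i^2\delta^2/2},$$
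where $Z_0>0$ is chosen so that $\sum_i|a_i|=1$. On points $(x,y)$ with $y\in\mathbb R$, let
$$P_\pm=\sum_i|a_i|\;N(i\delta b,I)\otimes N(\pm t\operatorname{sign}a_i,1).$$
All components have identity covariance. With $\varphi$ denoting standard Gaussian densities,
$$P_+-P_-=h(b^Tx)\,\varphi(x)\,\big(\varphi(y-t)-\varphi(y+t)\big). \tag{7}$$
In particular, a record without $y$ has the same likelihood under both mixtures.

**Missing rate.** The admissible rate must decrease polynomially with $k$.

**Theorem 5.1.** *For every large $k$ there is $\varepsilon_k>0$ such that, for all large $D$, there are $P_\pm\in\mathcal G_{k,1}$ and a MAR mechanism $\pi$ with missing rate at most $C\log^2k/k^2$ on both, satisfying*
$$\mathrm{TV}(P_+,P_-)=\varepsilon_k,\qquad\mathrm{TV}(P_+^\pi,P_-^\pi)\le\exp(-cD^{1/7}).$$
*Thus error below $\varepsilon_k/2$ requires $\exp(\Omega(D^{1/7}))$ records, even if $\pi$ is known.*

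*Proof.* Put $t=1$, $R=4\sqrt{\log k}$, $\omega=k/(100R)$ and $u_0=C_1\log k/\omega^2$, with a large constant $C_1$. Let $p$ be the Taylor polynomial of $\sin\omega s$ of order $k-1$. For a function $G$, write $G_u(s)=\mathbb EG(s+\sqrt uZ)$ with $Z\sim N(0,1)$.

Consider the rectangle $|s|\le2R$, $0\le u\le u_0$. There $\|s+\sqrt uZ\|_k\le3R$. By Taylor's theorem, $p_u$ and $\partial_sp_u/\omega$ differ by $O(10^{-k})$ from $e^{-\omega^2u/2}\sin\omega s$ and $e^{-\omega^2u/2}\cos\omega s$. The amplitude is at least $k^{-C_1/2}$. For large $k$ and a sufficiently small fixed $\delta$, two properties follow on this rectangle:

1. $h_u(s)$ has the sign of $\sin\omega s$ wherever $|\sin\omega s|=1$.
2. $|h_u|+|\partial_sh_u|$ is bounded away from zero.

By (7), $\varepsilon_k=\mathrm{TV}(P_+,P_-)>0$ does not depend on $b$.

Now fix $k$ and let $m\to\infty$. Divide the attributes of $x$ into levels $l=0,\dots,m$, each of size $m^6$. On level $l$ put $b_j=\beta2^{-l}$, where $\beta\asymp m^{-3}$ normalizes $b$. Other dimensions are obtained by adding independent attributes that are always observed.

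The mechanism reads attributes one at a time. Let $s$ be the sum of $b_jx_j$ over the attributes already read, and $u$ the sum of $b_j^2$ over the others.

- In each level, set aside $\lfloor u_0m^6\rfloor$ random attributes and read the rest.
- For $l=0,\dots,m$, read the reserved attributes of level $l$ until $h_u(s)$ changes sign or they run out.
- Read $y$ if and only if $|h_u(s)|\le2^{-m}$ at the end.

Unread attributes are missing. Every decision uses only values that were read, so the mechanism is MAR. Integrating (7) over the missing part of $x$ replaces $h(b^Tx)$ by $h_u(s)$. Hence $\mathrm{TV}(P_+^\pi,P_-^\pi)\le2^{-m}$. Each attribute of $x$ is missing with probability at most $u_0=O(\log^2k/k^2)$.

It remains to bound the missing rate of $y$. First let $x\sim N(0,I)$. After the first step, $|s|\le R$ except with probability $2k^{-8}$. The reserved attributes of level 0 have total variance at least $u_0/2$. By property 1, the sign changes by the time $s$ leaves a certain interval of length $2\pi/\omega$ around its starting point. By Donsker's theorem, this fails with probability at most $Ce^{-c\omega^2u_0}+o(1)\le k^{-4}$.

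With probability $1-o(1)$, all $|x_j|\le m^{1/4}$. Also, on each level $l\ge1$, the partial sums of the first $m^3$ reserved values stay within $\pm m^2$ and pass both $m^{1/3}$ and $-m^{1/3}$. This fails with probability $O(m^{-7/6})$ per level.

Suppose that these events hold and that level $l-1$ ended with a sign change. Then $|h_u(s)|=O_k(\beta2^{-l}m^{1/4})$, so $|\partial_sh_u|$ is bounded below by property 2. At the two first-passage times on level $l$, the value of $s$ has moved by $\pm(1+o(1))\beta2^{-l}m^{1/3}$, while $u$ has moved by $O(\beta2^{-l})$. One of these moves changes the sign. So level $l$ also ends with a sign change, after moving $s$ by $O(2^{-l}/m)$. By induction we stay in the rectangle and finish with $|h_u(s)|\le2^{-m}$.

Thus $y$ is missing with probability $O(k^{-4})$ under $N(0,I)$. The density of $N(i\delta b,I)$ relative to $N(0,I)$ has second moment at most $e$. By Cauchy–Schwarz, the probability is $O(k^{-2})$ in every component. ∎

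**Number of components.** With complete data the sample complexity is nearly linear in $k$ [12]. Under MAR, the coefficient of $1/\varepsilon^2$ must be exponential in $k$.

**Proposition 5.1.** *For every $k\ge2$ and all sufficiently small $\varepsilon$, there are $P_\pm\in\mathcal G_{k,1}$ on $\mathbb R^2$ with $\mathrm{TV}(P_+,P_-)=\varepsilon$, and a MAR mechanism with missing rate at most $3e^{-(k-1)/32}$ on both, such that distinguishing them requires $c\,4^k/\varepsilon^2$ records.*

*Proof.* Take $p(s)=s^{k-1}$ and $b=1$, and hide $y$ exactly when $|x|>R=\sqrt{k-1}/4$. We have $\mathbb E|Z|^r\ge(r/e)^{r/2}$ for $r\ge1$. So for small $\delta$,
$$\sup_{|s|\le R}|h(s)|\le2^{1-k}\,\mathbb E|h(Z)|.$$
For small $\delta$ the missing rate is also as stated, and the density of $x$ is at least $\varphi/2$ on $[-R,R]$. By (7), $\mathrm{TV}(P_+,P_-)\ge ct\,\mathbb E|h(Z)|$, whereas
$$\int\frac{(P_+^\pi-P_-^\pi)^2}{P_+^\pi+P_-^\pi}\le Ct^2\sup_{|s|\le R}h(s)^2.$$
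Choose $t$ so that $\mathrm{TV}(P_+,P_-)=\varepsilon$. The squared Hellinger distance between the distributions of records is then at most $C4^{-k}\varepsilon^2$, which gives the claim. ∎

## 6 Conclusion

Complete records are not needed to learn a Gaussian mixture under MAR, provided that the missing rate in each component is below an inverse polynomial in $k$ and $\kappa$. For diagonal mixtures with fixed $k$, the number of records matches the complete-data bound up to logarithms, and all bounded generalized responses are recovered. The critical rate for this model lies between $(2k)^{-C}$ and $C\log^2k/k^2$. We have not determined its exponent, and we do not know whether a polynomial-time estimator achieves the same guarantee.

## A Gaussian sums on a circle

In this section $h=\sum_ja_je^{q_j}$ has at most $n$ terms, and the $q_j$ are real trigonometric polynomials of degree at most 2, extended to $\mathbb C$. We write $\mathbb D(z,r)$ for a closed disc, $M_h(z,r)$ for the maximum of $|h|$ on it, and $\mathrm i=\sqrt{-1}$. No estimate depends on the coefficients $a_j$.

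### A.1 Growth

Let $h\not\equiv0$. After passing to a basis, we may assume that the $e^{q_j}$ are linearly independent. Write the Wronskian of the first $j$ of them as $e^{q_1+\dots+q_j}W_j$, and put $W_0=1$. Each $W_j$ is a nonzero trigonometric polynomial of degree at most $n^2$. The set $\mathcal Z$ of all their zeros has at most $2n^3$ points modulo $2\pi$.

Define
$$u_1=h,\qquad u_{j+1}=u_j'-\omega_ju_j,\qquad\omega_j=q_j'+\frac{W_j'}{W_j}-\frac{W_{j-1}'}{W_{j-1}}.$$
This is the classical Frobenius factorization: $u_{j+1}$ is the Wronskian of $e^{q_1},\dots,e^{q_j},h$ divided by that of $e^{q_1},\dots,e^{q_j}$. In particular, the sequence ends with the zero function.

Fix $0<\varrho\le1$. Factoring $W_j$ in the variable $e^{\mathrm iz}$ shows that $|\omega_j-q_j'|\le Cn^2/\varrho$ at distance at least $\varrho$ from $\mathcal Z$. Put $V=\max_j\varrho^{j-1}|u_j|\ge|h|$. Along a path that keeps this distance, with arc length $s$ and unit tangent $v$, the equations $u_j'=\omega_ju_j+u_{j+1}$ give
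$$\frac d{ds}\log V\le\max_j\operatorname{Re}(vq_j')+Cn^2/\varrho\quad\text{almost everywhere}. \tag{8}$$
Suppose that $\operatorname{dist}(z,\mathcal Z)\ge2\varrho$, $r\le\varrho$, and all $|q_j'|\le\Lambda$ on $\mathbb D(z,r)$. Cauchy's estimate, with the radius reduced by $r/n$ at each step, gives
$$V(z)\le(n\varrho/r+Cn^2+\Lambda\varrho)^nM_h(z,r). \tag{9}$$

**Proposition A.1.** *If $0<r\le R$ and all $|q_j'|\le\Lambda$ on $\mathbb D(z,2R)$, then*
$$M_h(z,R)\le\exp\big(C\Lambda R+Cn^5R+Cn^5\log(2R/r)\big)M_h(z,r).$$
*If the $q_j$ are ordinary real quadratics and $z=0$, the same holds without the term $Cn^5R$.*

*Proof.* First let $R=2r$. The disc $\mathbb D(z,4r)$ contains at most $Cn^3(1+r)$ points of $\mathcal Z$. Take $\varrho=cr/(n^3(1+r))$. Each of these points excludes a range of radii of length $O(\varrho)$ and a range of directions of length $O(\varrho/r)$. We can therefore find a circle about $z$ with radius in $[2r,3r]$, and a radial segment from radius $r/2$ to that circle, both at distance at least $2\varrho$ from $\mathcal Z$.

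Apply (9) with radius $\varrho$ at the start of the segment, then (8) along the segment and the circle. The maximum principle gives
$$M_h(z,2r)\le\exp\big(C\Lambda r+Cn^5(1+r)\big)M_h(z,r).$$
For general $R$, iterate over the radii $R/2,R/4,\dots$. For ordinary quadratics, apply the result to $h(\sin\theta/\epsilon)$ with radii $\epsilon r$ and $\epsilon R$, and let $\epsilon\to0$. ∎

### A.2 Typical values

Fix $\tau\ge0$ and $0<\delta\le1/2$. Let $\Lambda\ge2$ bound all $|q_j'|$ on the strip $|\operatorname{Im}z-\tau|\le1$.

**Proposition A.2.** *Put $r=c\delta/(n^{10}\Lambda)$. For all $\theta\in[0,2\pi]$ outside a set of measure at most $\delta$,*
$$M_h(\theta+\mathrm i\tau,r)\le2|h(\theta+\mathrm i\tau)|.$$

*Proof.* Assume $h\not\equiv0$. We use Jensen's formula and Landau's lemma [22] in the following form. If $|h|\le e^m|h(z_*)|$ on $\mathbb D(z_*,R)$ with $m\ge1$, then $h$ has $O(m)$ zeros $\zeta$ in $\mathbb D(z_*,R/2)$, and
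$$\Big|\frac{h'}h(z)-\sum_\zeta\frac1{z-\zeta}\Big|\le\frac{Cm}R\quad\text{on }\mathbb D(z_*,R/4).$$

Cover $[0,2\pi]+\mathrm i\tau$ by $O(\Lambda)$ intervals of length $r_0=1/(20\Lambda)$. For an interval with center $z$, let $z_*$ maximize $|h|$ on $\mathbb D(z,r_0)$. By Proposition A.1, the hypothesis above holds with $R=8r_0$ and $m=Cn^5$.

Put $s=c\delta r_0/n^5$ and discard the points of the interval within $2s$ of these zeros. The total discarded measure is at most $\delta$. On the disc of radius $s$ about any remaining point, $|h'/h|\le Cn^5/s$. Integrating over a distance $cs/n^5$ proves the claim. ∎

**Proposition A.3.** *Put $\lambda_j(\theta)=\operatorname{Re}q_j'(\theta+\mathrm i\tau)$. Suppose that*
$$\max_\theta|\lambda_j-\lambda_l|\ge(n/\delta)^C\log\Lambda\qquad\text{for all }j\in A,\ l\notin A.$$
*Then $|h_A(\theta+\mathrm i\tau)|\le2n|h(\theta+\mathrm i\tau)|$ outside a set of $\theta$ of measure at most $\delta$.*

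*Proof.* We suppress the shift $\mathrm i\tau$. Let $G>0$ be chosen below. Divide $[0,2\pi]$ into $O(n^2)$ open intervals on which no function $\lambda_j-\lambda_l-G$ vanishes. On each interval, join $j$ and $l$ if $|\lambda_j-\lambda_l|<G$, and call the connected components *blocks*. Within a block, the values $\lambda_j$ differ by at most $nG$. For two distinct blocks, all values in one exceed all values in the other by at least $G$, throughout the interval.

There are $O(n^3)$ blocks in total, and we ignore those with $h_B\equiv0$. Take $\varrho=c\delta/n^6$. For every block, discard the $2\varrho$-neighborhoods of the real parts of its set $\mathcal Z$. This leaves $O(n^6)$ subintervals. Also discard the exceptional set of Proposition A.2 for each $h_B$, with $\varrho$ in place of $\delta$. The total discarded measure is at most $\delta/3$.

At the remaining points, (9) gives $|h_B|\le V_B\le(n\Lambda)^{Cn}|h_B|$. Let $\theta<\theta'$ be two such points in one subinterval. Applying (8) in both directions gives
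$$\int_\theta^{\theta'}\min_{j\in B}\lambda_j-E_0\;\le\;\log\Big|\frac{h_B(\theta')}{h_B(\theta)}\Big|\;\le\;\int_\theta^{\theta'}\max_{j\in B}\lambda_j+E_0,$$
where $E_0=(n/\delta)^C\log\Lambda$ does not depend on $G$.

For distinct blocks, $\log|h_B/h_{B'}|$ therefore changes by at least $G(\theta'-\theta)-2E_0$ in absolute value. In each subinterval, the remaining points where this ratio lies in $[1/(2n),2n]$ form a set of diameter $O(E_0/G)$. With $G=Cn^8E_0/\delta$, all these sets together have measure at most $\delta/3$. Outside them one block exceeds every other by a factor $2n$, so $|h|\ge\frac12\max_B|h_B|$.

Finally, a nonzero trigonometric polynomial $p$ of degree at most 2 satisfies $|p|\le t\max|p|$ on a set of measure $O(t^{1/4})$, as one sees by factoring it. If the constant in the hypothesis is large enough, then outside a further set of measure $\delta/3$ we have $|\lambda_j-\lambda_l|>nG$ for all $j\in A$, $l\notin A$. There $A$ is a union of blocks, so $|h_A|\le n\max_B|h_B|\le2n|h|$. ∎

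## B Gaussian sums in high dimension

Let $x,z$ be independent standard Gaussian vectors, and put
$$x_\theta=x\cos\theta+z\sin\theta,\qquad h(\theta)=F(x_\theta).$$
Appendix A applies to $h$. For every $\theta$, the pair $(x_\theta,x_{\theta+\pi/2})$ has the same law as $(x,z)$. So a property that fails on a set of angles of measure at most $\delta$ on each circle fails at $\theta=0$ with probability at most $\delta$.

For a quadratic $q$, let $N(q)$ be the root mean square of $\frac d{d\theta}q(x_\theta)$ over the circle. It is the norm of a vector-valued polynomial of degree at most 2 in $(x,z)$, and $\mathbb EN(q)^2=\|q\|^2$. On the strip $|\operatorname{Im}\theta|\le s$, this derivative is at most $Ce^{2s}N(q)$. In particular, $N(q)\ge c|\langle\nabla q(x),z\rangle|$. Markov's inequality and anti-concentration show that, with probability at least $1-\delta$,
$$c\delta^2\|q\|\le N(q)\le C\delta^{-1/2}\|q\|. \tag{10}$$

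### B.1 Proof of Proposition 4.1

Let $\Lambda=2+C\max_iN(q_i)$ bound the derivatives on $|\operatorname{Im}\theta|\le14$. By Propositions A.1 and A.2, outside a set of $\theta$ of measure $\delta$,
$$\max_{\theta'\in\mathbb R}|h(\theta')|\le K_\delta|h(\theta)|,\qquad K_\delta=\exp\big(C_3\Lambda+n^C\log(2/\delta)\big). \tag{11}$$
If $c_0$ is small enough, hypercontractivity gives $\mathbb Ee^{4C_3\Lambda}\le Cn$. Hence $\|K_{1/2}\|_4\le e^{n^C}$.

The set $I=\{\theta:|\cos\theta|\le1/3\}$ has measure greater than 1. Thus (11) implies
$$|F(x)|^{1/4}\le2K_{1/2}^{1/4}\operatorname*{avg}_{\theta\in I}|h(\theta)|^{1/4}.$$
Take the expectation in $z$ and use Cauchy–Schwarz:
$$|F(x)|^{1/2}\le4\,\mathbb E_z\big[K_{1/2}^{1/2}\big]\cdot\operatorname*{avg}_{\theta\in I}\big(T_{\cos\theta}|F|^{1/2}\big)(x).$$
Take $L^4$ norms and bound each factor on the right in $L^8$. Hypercontractivity gives $\|F\|_2\le16\|K_{1/2}\|_4\|F\|_1$, which is the first claim.

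By the Paley–Zygmund inequality, $|F(z)|\ge\|F\|_1/2$ with some probability $p\ge e^{-n^C}$. By (11) and the exponential moment of $\Lambda$,
$$\Pr\Big(|F(z)|>\exp\big(n^C\log(2/\delta)\big)|F(x)|\Big)\le2\delta.$$
Take $\delta=p/20$. Since $x$ and $z$ are independent, $|F(x)|<e^{-n^C}\|F\|_1$ has probability at most $2\delta/p=0.1$, for a larger $C$. ∎

### B.2 Proof of Proposition 4.2

Put $m=n/\gamma+\log L$. By (10), with probability $0.98$ all the numbers $N(q_i)$ and $N(q_i-q_l)$ are within a factor $n^C$ of $\|q_i\|$ and $\|q_i-q_l\|$. Fix such a circle. We use Appendix A with $\delta=1/100$.

First we remove the large exponents. For any constant $C_4$, there is $R\in[1,1+nm^{C_4}]$ such that no $\|q_i\|$ lies in $(R,R+m^{C_4}]$. Let $B=\{i:\|q_i\|\le R\}\supset A$. For large $C_4$, Proposition A.3 with $\tau=0$ gives
$$|h_B(\theta)|\le2n|h(\theta)|$$
outside a set of measure $1/100$.

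Next we separate $A$ from $B\setminus A$ on the line $\operatorname{Im}\theta=\tau$, where $e^\tau=m^{C_5}$. Taking the real part on this line multiplies the two frequencies of each derivative by $\cosh\tau$ and $\cosh2\tau$. The gaps in Proposition A.3 are thus at least $e^\tau\gamma n^{-C}$, while $\Lambda\le e^{2\tau}Rn^C$. For large $C_5$, that proposition applies to $h_B$. Together with Proposition A.2, it gives a point $\zeta\in[0,2\pi]+\mathrm i\tau$ and a radius $r=m^{-C}$ such that
$$M_{h_A}(\zeta,r)\le2|h_A(\zeta)|\le4n|h_B(\zeta)|.$$

On the strip $|\operatorname{Im}\theta|\le3\tau+14$, the exponents in $B$ have derivatives at most $m^C$. Apply Proposition A.1 twice with outer radius $\tau+7$. For every $\theta\in[0,2\pi]$,
$$|h_A(\theta)|\le e^{m^C}M_{h_A}(\zeta,r)\le4ne^{m^C}|h_B(\zeta)|\le4ne^{2m^C}M_{h_B}(\theta,r).$$
By Proposition A.2, the last maximum is at most $2|h_B(\theta)|$ outside a set of measure $1/100$. Combining the bounds and choosing $\theta$ uniformly proves the claim. ∎

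### B.3 Proof of Proposition 4.3

First let $F$ be scalar. By (10) and Proposition A.2, there is $r=(nL/\delta)^{-C}$ such that $M_h(0,r)\le2|F(x)|$ with probability at least $1-\delta/4$ over $(x,z)$. So, with probability at least $1-\delta$ over $x$, this inequality holds for a set of $z$ of Gaussian measure at least $1/2$, and also $\max_i|\nabla q_i(x)|\le(nL/\delta)^C$. Fix such an $x$.

For $s\ge1$, the $s$-th Taylor coefficient of $h$ at 0 is a polynomial in $z$ of degree at most $s$. Its part of degree $s$ is $\nabla^sF(x)[z,\dots,z]/s!$. By Cauchy's estimate, the polynomial is at most $2r^{-s}|F(x)|$ in absolute value on the set above. For any unit vector $v$, Fubini's theorem gives a line parallel to $v$ that meets this set in length at least 1.

Pólya's inequality states that a real polynomial of degree $s$ with leading coefficient $a$ is bounded by $b$ on a set of length at most $4(b/(2|a|))^{1/s}$. Applied on this line, it yields
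$$\frac{|\nabla^sF(x)[v,\dots,v]|}{s!}\le(4/r)^s|F(x)|.$$
This proves the gradient bound. For complex $|t|\le r/8$, it also gives
$$|F(x+tv)-F(x)|\le8|t|\,|F(x)|/r.$$

For $R>r/8$, apply Proposition A.1 to $t\mapsto F(x+tv)$, with $\Lambda=\max_i|\nabla q_i(x)|+2LR$:
$$|F(x+Rv)|\le2\exp\big(C\Lambda R+Cn^5\log(16R/r)\big)|F(x)|.$$
The last two estimates give the scalar statement with $\lambda=(nL/\delta)^C$.

For vector coefficients, let $\xi$ be an independent standard Gaussian vector, and apply the scalar statement to $\langle\xi,F\rangle$ with $\delta/10$ in place of $\delta$. With probability at least $1-\delta$ over $x$, its conclusions hold for a set of $\xi$ of measure at least $0.9$. We also have $|\langle\xi,F(x)\rangle|\le2|F(x)|$ with probability at least $0.95$. For any linear map $H$, the Paley–Zygmund inequality gives $|H\xi|\ge|H|/4$ with probability at least $1/4$.

These three events intersect. Taking $H\xi=\nabla\langle\xi,F\rangle(x)$, and then $H\xi=\langle\xi,F(x+w)-F(x)\rangle$ for each $w$, we obtain both conclusions with an extra factor 8. Replacing $\lambda$ by $8\lambda$ absorbs this factor. ∎
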